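# Time Vs Event-triggered Traffic in Uplinks with Arbitrary Link Gains: An Exponential Gap in Peak AoI and Arithmetic Stability Regions

Claude

*Autonomous unpublished manuscript*

**Abstract**—Devices in an Internet of Things (IoT) uplink generate either periodic, time-triggered (TT) traffic or Bernoulli, event-triggered (ET) traffic. In an approximate analysis of Poisson networks, Emara, ElSawy and Bauch found that ET traffic has the lower peak age of information (PAoI), and that a Pareto frontier separates stable from unstable loads. We ask how much of this follows from the protocol alone. We analyze their queueing dynamics exactly, on finite networks with arbitrary static link gains, any fixed decoding threshold, and TT offsets drawn once at random. First, we construct networks in which TT traffic with period $T\ge100$ gives every device PAoI at most $T+23$ with probability close to one, while ET traffic gives most devices PAoI at least $e^{T/30}/11$ at every arrival rate. A converse for all finite networks shows that the order $T$ of the exponent is optimal. Second, we show that TT traffic need not have a frontier. For large $T_0$ and periods between $T_0$ and $T_0^{2-o(1)}$, the periods that are stable for typical offsets can form any set closed under multiples, and no other set. The examples are very large, and their gains are prescribed freely rather than derived from planar distances.

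## I. Introduction

The operator of a monitoring network chooses whether devices report on a clock and how often they report. Both choices affect freshness directly. They also affect it through interference, since a device with a waiting packet slows down its neighbors. It is therefore useful to know which design rules hold in every deployment.

### A. Background

The age of information was introduced in [2]. For an isolated first come first serve (FCFS) queue, periodic generation minimizes it [3]. Emara, ElSawy and Bauch [1] compared TT and ET traffic in a Poisson uplink with persistent retransmissions. Their approximate model reverses the single-queue ranking, which they attribute to TT devices meeting the same interferers in every cycle. They also compute Pareto frontiers, according to which a stable network stays stable when its period is lengthened.

Exact results on interacting queues are scarce. With three or more ALOHA users, stability depends on arrival statistics beyond the rates; see [4] and the discussion in [5]. This dependence disappears for many users in a single collision domain [5]. For static Poisson networks, sufficient conditions come from assuming full buffers, and necessary conditions from suppressing retransmissions [6], [7]. Stability that is not monotone in the load is known in adaptive packet routing [8]. The dynamics studied here are single-hop and monotone: deleting a packet never lengthens a queue.

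We know of no earlier determination of how much ET traffic can lose against TT traffic under these dynamics, and of no earlier example in which a longer period destabilizes them.

### B. Contributions

All results concern finite networks with arbitrary static gains and a fixed threshold. Probabilities refer to the single draw of the offsets.

- If a period $T\ge100$ is stable with probability at least $1/2$, then some ET rate gives every device PAoI $e^{O(T)}$ (Theorem 1).
- There are networks in which TT traffic achieves PAoI at most $T+23$ with probability close to one, while every ET rate gives most devices PAoI $e^{\Omega(T)}$ (Theorem 2).
- On a nearly quadratic range of large periods, closure under multiples is the only constraint on the typically stable periods (Theorem 3). For example, a network can work at all even periods in the range and fail at all odd ones.

Both examples use a cascade that lengthens rare bursts until they cover almost all time. Theorem 3 also uses an idea of McDiarmid, reported in [9]: a random coloring of a large complete bipartite graph is less likely to be proper with three colors than with two.

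### C. Notation and Organization

Intervals of slots consist of integers. We write $x^+=\max(x,0)$. Section II gives the model. Sections III and IV develop the network-level and queue-level estimates. Section V proves the three theorems, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Spatial & Physical Layer Parameters

A *network* is a finite set $V$ of devices, each with its own base station (BS). Each device fully inverts the mean gain to its BS, which is its strongest BS. Device $j$ therefore reaches the BS of device $i$ with relative mean power $g_{ij}\in[0,1]$. In [1], distances determine these gains. Here they are arbitrary, as static shadowing permits.

As in [1], links undergo independent Rayleigh fading in each slot, and a packet is decoded when its signal to interference ratio exceeds $\theta>0$. Put $\ell_{ij}=\ln(1+\theta g_{ij})$ for $j\ne i$, and $\ell_{ii}=0$. We call these numbers *weights*. Let $X_j(t)$ indicate that $j$ is active in slot $t$. Given the past, active devices succeed independently, with probabilities

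$$\exp\Big(-\sum_j\ell_{ij}X_j(t)\Big).\tag{1}$$

The sum in (1) is the *load* of $i$. Since $\ell/(1-e^{-\ell})$ increases with $\ell$,

$$c_{ij}:=1-e^{-\ell_{ij}}\ge \ell_{ij}/\kappa,\qquad \kappa:=(1+1/\theta)\ln(1+\theta)\ge1.\tag{2}$$

### B. Temporal & MAC Layer Parameters

Buffers are infinite, FCFS, and empty before slot $0$. Under ET traffic, each device receives a packet independently with probability $\alpha$ in each slot. Under TT traffic with period $T$, device $i$ receives one in each slot $t\equiv\beta_i \pmod T$, and we set $\alpha=1/T$. The offsets $\beta_i$ are independent and uniform on $\{0,\dots,T-1\}$.

Let $Q_i(t)$ be the queue length in slot $t$, after the arrival and before the transmission. A device is active exactly when $Q_i(t)>0$.

We realize (1) with independent uniform *coins* $U_i(t)\in[0,1]$. An active device delivers when its coin is at most (1). With the coins fixed, the map from queues before transmission to queues after transmission is coordinatewise monotone. Hence deleting arrivals never lengthens a queue.

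### C. Age of Information

The PAoI is the mean inter-arrival time plus the mean time in the system [1]. We write it through Little's law as

$$\Delta_i=\frac{1+q_i}{\alpha},\qquad q_i=\limsup_{t\to\infty}\frac1t\sum_{s<t}\mathbb E\,Q_i(s).\tag{3}$$

Under TT traffic, the expectation is conditional on the offsets. The network is *stable* if every $\Delta_i$ is finite. Let $\pi(T)$ be the probability, over the offsets, that it is stable with period $T$.

## III. Macroscopic Large Scale Analysis

### A. Networks with a Stable Period

A stable period bounds the total weight on each device. It also excludes long chains of heavily loaded devices.

**Lemma 1.** *Let $T\ge100$ and $\pi(T)\ge1/2$. Then $\sum_j\ell_{ij}\le\kappa T\ln(2T)$ for every $i$. Moreover, the sets*

$$S_0=V,\qquad S_{k+1}=\Big\{i\in S_k:\sum_{j\in S_k}\ell_{ij}>18\kappa T\Big\}$$

*satisfy $S_d=\emptyset$ for $d=\lceil\ln T\rceil$.*

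*Proof.* See Appendix A. ∎

### B. The Cascade Network

Fix $L\ge2$ and an integer $n$ with $L/n<\ln(1+\theta)$. Fix graphs $H_0,\dots,H_M$ on disjoint sets of $n$ devices, each edgeless or complete multipartite. We call them *groups*. Layer $0$ is $H_0$. There are further *layers* $1,\dots,K$, with $K>M$, each containing $N\ge100n$ new devices.

A set $S$ *loads* a device $i$ with weight $x$ if $\ell_{ij}=x/|S|$ for all $j\in S$. The cascade has the following weights.

1. Adjacent devices of a group have weight $\omega=1/(100n^2)$ in both directions.
2. For $1\le k\le M$, layer $k-1$ and group $H_k$ each load every device of layer $k$ with weight $L/2$.
3. For $k>M$, layer $k-1$ loads every device of layer $k$ with weight $L$.
4. All other off-diagonal weights, called *leakage*, are arbitrary positive numbers whose sum at each receiver is at most $1/N$.

Every off-diagonal weight lies in $(0,\ln(1+\theta))$, so this is a network with positive gains.

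Under TT traffic, the offsets color each group. A group is *proper* if adjacent devices have different offsets. The next lemma shows that the cascade is unstable whenever all its groups can stay active together for a long time.

**Lemma 2.** *Fix $L$, the groups, and a rate $\alpha\ge4e^{1-L}$. Consider ET traffic, or TT traffic with offsets for which no group is proper. There is $K_0$ such that, for every $K\ge K_0$ and all sufficiently large $N$, every device in layers $K_0,\dots,K$ has $\Delta_i=\infty$. The thresholds for $K$ and $N$ do not depend on the offsets or the leakage.*

*Proof.* See Appendix B. ∎

## IV. Microscopic Queueing Analysis

### A. Queues Arranged in Levels

The following drift bound covers both traffic models.

**Lemma 3.** *Let finitely many queues be divided into levels $1,\dots,d$. Let $\lambda_{ij}\ge0$ vanish unless $j$ has a lower level than $i$, and let $\sum_j\lambda_{ij}\le\Lambda$. Suppose that, given the past, an active queue $i$ delivers with probability at least $p\exp(-\sum_j\lambda_{ij}X_j)$. Put $\Gamma=(1+\Lambda)^{d-1}$. If $3\alpha\Gamma^2\le p$, then under ET traffic, and under TT traffic with any offsets,*

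$$\Delta_i\le\frac1\alpha+\frac{3\Gamma^2}{p}\le\frac2\alpha .$$

*Proof.* Let $\tilde Q_j=Q_j$ under ET traffic, and $\tilde Q_j(t)=Q_j(t)+((t-\beta_j)\bmod T)/T$ under TT traffic. The increment of $\tilde Q_j$ is $A_j-D_j$, where $D_j$ indicates a delivery. Here $A_j$ is a fresh Bernoulli($\alpha$) variable or the constant $\alpha$, respectively.

Define recursively

$$Y_i=\tilde Q_i+\sum_j\lambda_{ij}Y_j=\sum_jw_{ij}\tilde Q_j .$$

Then $w_{ij}\ge0$, $w_{ii}=1$ and $\sum_jw_{ij}\le\Gamma$.

The conditional mean of $\sum_jw_{ij}D_j$ is at least $pX_i$. Indeed, put $I=\sum_j\lambda_{ij}X_j$. By induction on the level, this mean is at least $pX_ie^{-I}+pI$, and $e^{-I}+I\ge1$. Using $Y_iX_i\ge Q_i$ and the Cauchy–Schwarz inequality,

$$\mathbb E[Y_i(t+1)^2-Y_i(t)^2]\le2\alpha\Gamma\,\mathbb EY_i(t)-2p\,\mathbb EQ_i(t)+\Gamma\sum_jw_{ij}\mathbb E[A_j+D_j].$$

Let $m_t=\max_j t^{-1}\sum_{s<t}\mathbb EQ_j(s)$. Sum the last inequality over the first $t$ slots, for an index attaining this maximum. Each queue has at most $\alpha t+1$ expected deliveries, and $Y_i(0)\le\Gamma$. Therefore

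$$(p-\alpha\Gamma^2)\,m_t\le2\alpha\Gamma^2+\Gamma^2/t .$$

It follows that $q_j\le3\alpha\Gamma^2/p$ for all $j$. Now apply (3). ∎

### B. The Cascade under TT Traffic

A set of devices is *balanced* if no offset is used by more than a fraction $2/T$ of it. One proper and balanced group protects every layer downstream of it.

**Lemma 4.** *Fix $L$, the groups, $K$ and $T$. Let $p=e^{-2}$ if $M=0$, and $p=e^{-L/2-2}$ otherwise. Assume $pT\ge4L$. The following holds for all sufficiently large $N$. If a group $H_m$ is proper and balanced, and layers $1,\dots,K$ are balanced, then every device in layers $\max(m,1),\dots,K$ has*

$$\Delta_i\le T+3/p+1/2 .$$

*Proof.* See Appendix C. ∎

## V. PAoI and Stability Results

### A. TT Vs ET Traffic

We first bound the loss of ET traffic in an arbitrary network.

**Theorem 1.** *Suppose a network has $\pi(T)\ge1/2$ for some $T\ge100$, and let $\alpha\le e^{-19\kappa T}$. Then $\Delta_i\le2/\alpha$ for every device under ET traffic of rate $\alpha$. If $1/\alpha$ is an integer, the same holds under TT traffic with period $1/\alpha$ and any offsets.*

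*Proof.* Use the sets of Lemma 1, and let level $k$ be $S_{k-1}\setminus S_k$. A device receives weight at most $18\kappa T$ from its own and higher levels. Thus Lemma 3 applies with $\lambda_{ij}=\ell_{ij}$ for lower-level $j$, with $p=e^{-18\kappa T}$, and with $\Lambda=\kappa T\ln(2T)$.

It remains to check the condition on $\alpha$. Put $x=\kappa T\ge100$. Since $d-1\le\ln x$ and $1+\Lambda\le x^2$,

$$\ln(3\Gamma^2)\le\ln3+4\ln^2x\le x .$$

Hence $3\alpha\Gamma^2\le p$. ∎

The exponential in Theorem 1 cannot be avoided.

**Theorem 2.** *For every $\theta>0$, $\varepsilon\in(0,1)$ and $T\ge100$, there is a network with positive gains and the following properties.*

1. *Under TT traffic with period $T$, with probability at least $1-\varepsilon$, every device has $\Delta_i\le T+23$.*
2. *Under ET traffic with any $\alpha\ge11e^{-T/30}$, at least a fraction $1-\varepsilon$ of the devices have $\Delta_i=\infty$.*

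*Consequently, at every ET rate, at least a fraction $1-\varepsilon$ of the devices have $\Delta_i\ge e^{T/30}/11$.*

*Proof.* Take a cascade with $M=0$, $H_0$ edgeless and $L=T/30$. Choose $n$ so large that $H_0$ is balanced with probability at least $1-\varepsilon/2$. This group is always proper.

Let $K_0$ be given by Lemma 2 for the ET rate $11e^{-L}\ge4e^{1-L}$. Choose $K$, and then $N$, so large that Lemmas 2 and 4 apply and:

- layers $K_0,\dots,K$ contain at least a fraction $1-\varepsilon$ of the devices;
- layers $1,\dots,K$ are all balanced with probability at least $1-\varepsilon/2$.

The hypothesis of Lemma 4 holds because $4e^2<30$. That lemma gives $\Delta_i\le T+3e^2+1/2<T+23$ in layers $1,\dots,K$. Devices of $H_0$ have load at most $2$, so Lemma 3 with $d=1$ gives the same bound for them. This proves the first property.

Lemma 2 and monotonicity in $\alpha$ give the second. At smaller rates, $\Delta_i\ge1/\alpha>e^{T/30}/11$. ∎

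**Remark 1.** For fixed $\theta$, Theorems 1 and 2 give

$$\sup_{\text{networks with }\pi(T)\ge1/2}\ \ \inf_\alpha\ \max_i\ \Delta_i^{\mathrm{ET}}=e^{\Theta(T)} .$$

The full-buffer and no-retransmission arguments of [6], [7] correspond to the first assertion of Lemma 1. They give the weaker upper bound $e^{O(T\ln T)}$.

**Remark 2.** The mean-field approximation misses this instability. Ignore leakage and treat activities as independent. The activity probabilities of the layers then satisfy $x_0=\alpha$ and $x_k\le\alpha e^{Lx_{k-1}}$. They stay at most $1/L$ whenever $\alpha\le1/(eL)$, which includes $\alpha=1/T$. The true ET threshold is exponentially smaller.

### B. Pareto Frontiers

Three forms of monotonicity hold in every network.

**Lemma 5.** *(a) Stability under ET traffic is preserved when $\alpha$ decreases. (b) $\pi(kT)\ge\pi(T)$ for every positive integer $k$. (c) If $\pi(T)=1$, then $\pi(T+1)=1$.*

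*Proof.* For (a), thin the arrivals.

For (b), reduce the offsets of period $kT$ modulo $T$. The reduced offsets are independent and uniform, and their arrivals include the original ones.

For (c), take any offsets for period $T+1$ and merge the last two slots of each cycle. Give the merged slot the arrivals of both slots and the coins of the second. This yields a system with period $T$. The operation only deletes a round of transmissions, so by monotonicity the new queues dominate the old ones in corresponding slots. ∎

By (a) and (c), a frontier exists for ET traffic and for TT traffic with worst-case offsets. For typical offsets, only (b) survives over a wide range of periods.

**Theorem 3.** *Let $\theta>0$ and $\varepsilon\in(0,1/2)$, and let the integers $T_0\le T_1$ satisfy*

$$T_0\ge20\sqrt{T_1}\,(5+\ln T_1)^2 .\tag{4}$$

*For a set $P\subseteq[T_0,T_1]$, the following are equivalent.*

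1. *Every multiple of an element of $P$ that lies in $[T_0,T_1]$ belongs to $P$.*
2. *There is a network with positive gains such that, for each period $T\in[T_0,T_1]$, with probability at least $1-\varepsilon$:*
   - *if $T\in P$, every device has $\Delta_i\le2T$;*
   - *if $T\notin P$, at least a fraction $1-\varepsilon$ of the devices have $\Delta_i=\infty$.*

*Proof.* Statement 2 implies statement 1 by Lemma 5(b).

Assume statement 1. Put $L=\ln(11T_1)$, and let $n>T_1$ be a large multiple of $T_1!$. Let $H_0$ be the complete graph, which is never proper. For each $r\in P$, include among $H_1,\dots,H_M$ exactly $nr^n$ copies of the complete $r$-partite graph with equal parts.

*Periods in $P$.* Let $T\in P$, and consider a copy with $r=T$. With probability $T^{-n}$, all devices of its $j$-th part have offset $j-1$, for every $j$. The copy is then proper and balanced. The probability that no copy has this property is at most $e^{-n}$.

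*Periods outside $P$.* Let $T\in[T_0,T_1]\setminus P$. Then no $r\in P$ divides $T$.

A proper $r$-partite copy uses disjoint sets of offsets on its parts. These sets extend to one of $r^T$ ordered partitions of the offsets, with class sizes $t_1,\dots,t_r$. The sizes cannot all be equal. By the strict inequality of arithmetic and geometric means, the copy is proper with probability at most

$$r^T\max_{t_1+\dots+t_r=T}\ \prod_{j=1}^r(t_j/T)^{n/r}\le r^T(\gamma/r)^n ,$$

where $\gamma<1$ depends only on $T_1$. Hence some group is proper with probability at most $\sum_{r\in P}nr^T\gamma^n$.

*Choice of sizes.* Fix $n$ so that both error probabilities are at most $\varepsilon/2$ for all $T\in[T_0,T_1]$. Next choose $K$ and $N$ as in the proof of Theorem 2, simultaneously for these finitely many periods.

For $T\notin P$, Lemma 2 gives the claim, because $1/T\ge1/T_1\ge4e^{1-L}$.

For $T\in P$, put $p=e^{-L/2-2}$. Condition (4) implies

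$$pT\ge3(1+L/2)^2\ge4L .$$

Lemma 4 therefore gives $\Delta_i\le2T$ in layers $M+1,\dots,K$.

For the remaining devices, apply Lemma 3 with the groups as level 1 and layers $1,\dots,M$ as level 2. For a device of layer $k$, let $\lambda_{ij}$ be its weights from $H_k$. Its remaining load is at most $L/2+1$, and a group device has load at most $2$. Thus the lemma applies with the above $p$ and $\Gamma=1+L/2$, and it gives $\Delta_i\le2T$. ∎

**Remark 3.** Condition (4) allows $T_1$ of order $T_0^2/\ln^4T_0$. The constants have not been optimized, and (4) requires $T_0>10^8$. It holds, for instance, for $T_0=10^{10}$ and $T_1=2\cdot10^{11}$. One may take $P$ to be the even periods, the composite periods, or only the multiples of $T_0$.

## VI. Conclusion

We examined two conclusions of [1] on finite networks with arbitrary static gains. If period $T$ is stable for typical offsets, the best ET rate has PAoI $e^{O(T)}$, and some networks require $e^{\Omega(T)}$. For large periods, lengthening the period by a nearly linear factor or less is guaranteed to preserve typical stability only when the new period is a multiple of the old one.

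These examples do not contradict the numerical findings of [1] for Poisson networks. They show that a proof of those findings must use the spatial model. Two questions remain open. The first is whether distance-based path loss permits similar examples. The second is where all longer periods become safe; Theorems 1 and 3 place this point between $T^{2-o(1)}$ and $e^{O(T)}$.

## Appendix A: Proof of Lemma 1

We use a second realization of (1). For every $i$ and $t$, form a set $\mathcal B_t(i)$ by including each $j$ independently with probability $c_{ij}$. Device $i$ is *free* at $t$ if no member of $\mathcal B_t(i)$ is active. It delivers when it is active and free. In this appendix, unconditional probabilities include the draw of the offsets.

Fix offsets for which $\Delta_i<\infty$. The mean queue length changes by at most one per slot and has bounded time averages, so it is $O(\sqrt t)$. The long-run mean delivery rate is therefore $1/T$. Averaging over the offsets gives

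$$\pi(T)\le T\sup_{t\ge T}\mathbb P\{i\text{ is free at }t\}.\tag{5}$$

A device with an arrival at $t$ is active. By (2), the probability in (5) is at most

$$\prod_j(1-c_{ij}/T)\le\exp\Big(-\frac1{\kappa T}\sum_j\ell_{ij}\Big).$$

This proves the first assertion.

For the second, suppose $v\in S_d$ and fix $t\ge T$.

*A backward search.* Fix a sequence $t=t_0>t_1>\dots>t_m>t_{m+1}=t-d$. There are $2^{d-1}$ such sequences, and $m\le d-1$. Start with $i_0=v$. Stage $k$, for $0\le k\le m$, begins with a device $i_k\in S_{d-k}$ and proceeds as follows.

1. Reveal $C_k=\mathcal B_{t_k}(i_k)\cap S_{d-k-1}$.
2. For $\tau=t_k,t_k-1,\dots,t-d+1$ in turn, ask each $j\in C_k$, in a fixed order, whether it has an arrival at $\tau$.
3. End the stage at the first positive answer, and call that device $i_{k+1}$. If there is no positive answer, end the search.

The sequence *succeeds* if all $m+1$ stages are reached and each stage $k$ receives no positive answer with $\tau>t_{k+1}$.

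If $v$ is free at $t$, some sequence succeeds. To construct it, suppose $i_k$ is free at $t_k$. If stage $k$ receives no positive answer, put $m=k$. Otherwise let $(j,\tau)$ be the first one. Device $j$ is inactive at $t_k$, so $\tau<t_k$ and $j$ delivered in some slot of $[\tau,t_k)$. Take that slot as $t_{k+1}$. Then $i_{k+1}=j$ is free at $t_{k+1}>t-d$. The times decrease strictly, so the construction ends with $m\le d-1$.

*Probability of success.* Consider a fixed sequence. Its times are distinct. Given the earlier stages, $|C_k|$ is therefore a sum of independent indicators, with mean above $18T$ by (2). The Chernoff bound gives $|C_k|<9T$ with probability at most $e^{-2T}$.

Call a question $(j,\tau)$ *fresh* if it has not been asked before and $j$ has not yet answered positively. Given the history, the offset of such a $j$ is uniform over the residues not yet excluded. Since $d\le T$, the residue of $\tau$ has not been excluded. A fresh question thus has a positive answer with conditional probability at least $1/T$.

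Suppose the sequence succeeds and every $|C_k|\ge9T$. For each of the $d$ slots, at least $9T$ distinct devices are asked about that slot. Fewer than $d$ answers are positive in total. Hence at least $d(9T-d)\ge8dT$ fresh questions are asked, with fewer than $d$ positive answers. This has probability at most

$$\mathbb P\{\mathrm{Bin}(8dT,1/T)\le d\}\le e^{-8d}(8e)^d\le e^{-4d}.$$

A union bound over the sequences now gives

$$\mathbb P\{v\text{ is free at }t\}\le2^d\big(e^{-4d}+de^{-2T}\big)\le T^{-3}+Te^{-T}<\frac1{2T}.$$

This contradicts (5). ∎

## Appendix B: Proof of Lemma 2

A group or layer is *full* in a slot if at least a fraction $1-1/L$ of it is active. A layer $k\ge1$ is *jammed* if all the sets that load it are full. A device in a jammed layer has load at least $L-1$, so it can deliver only if its coin is at most $\alpha/4$.

*Step 1: A layer lengthens a jam.* Let $W_i(s,u)$ be the number of arrivals to $i$ in $[s,s+u)$, minus the number of its coins in that interval that are at most $\alpha/4$. By the strong law of large numbers, $W_i(s,u)/u\to3\alpha/4$. Choose an integer $b\ge1$ with

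$$\mathbb P\{W_i(s,u)\ge\alpha u/2\text{ for all }u\ge b\}\ge1-\frac1{2L}.$$

The choice is uniform in $s$ and the offsets, because TT traffic has at least $\alpha u-1$ arrivals in any $u$ consecutive slots.

For $B\ge b$, let $E_k(s,B)$ be the event that at least a fraction $1-1/L$ of layer $k$ satisfies $W_i(s,u)\ge\alpha u/2$ for all $u\in[b,B]$. These conditions are independent across devices. By Chebyshev's inequality, $E_k(s,B)$ fails with probability at most $L^2/N$.

Suppose layer $k$ is jammed throughout $[s,s+B)$ and $E_k(s,B)$ occurs. The devices counted by this event have $Q_i(s+u)\ge\alpha u/2$ for $b\le u\le B$. At most one packet leaves a queue per slot. The layer is therefore full throughout

$$[\,s+b,\ s+B+\lceil\alpha B/2\rceil\,).\tag{6}$$

If $B\ge4b/\alpha$, this interval has length at least $(1+\alpha/4)B$.

Define

$$B_0=Mb+\lceil4b/\alpha\rceil,\qquad B_k=\begin{cases}B_{k-1}-b,&1\le k\le M,\\ \lceil(1+\alpha/4)B_{k-1}\rceil,&k>M.\end{cases}$$

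Then $B_k\to\infty$. Let $I_k(s)$ be the interval of length $B_{k-1}$ starting at $s+(k-1)b$.

Suppose all groups are full throughout $[s,s+B_0)$, and the events $E_j(s+(j-1)b,B_{j-1})$ occur for $1\le j<k$. By (6) and induction, layer $k$ is jammed throughout $I_k(s)$. For $k\le M$, this uses $I_k(s)\subseteq[s,s+B_0)$.

*Step 2: The groups start jams.* Divide time into blocks of length $w\ge B_0+2/\alpha$, with $w$ a multiple of $T$ under TT traffic. We define a *trigger* in each block.

Under ET traffic, the trigger is the event that every group device has an arrival in every slot of the block.

Under TT traffic, it is the event that all coins of group devices in the block exceed $e^{-\omega}$. A group device with an active neighbor then cannot deliver. Each group has two adjacent devices with the same offset. They become active together in the first cycle of the block and stay active until the block ends. Every other vertex of a complete multipartite graph is adjacent to one of them. It therefore stays active from its arrival in the second cycle onward.

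In both cases, a trigger makes all groups full during the last $B_0$ slots of its block. Triggers in different blocks are independent. They have a common probability $\zeta>0$, which does not depend on $K$, $N$, the offsets or the leakage.

*Step 3: The jams cover most slots.* Fix $k$ and a large slot $t$. Let $s$ range over the slots lying $B_0$ slots before the end of a block. At least $\lfloor B_{k-1}/w\rfloor$ and at most $B_{k-1}$ of them satisfy $t\in I_k(s)$. Hence

$$\mathbb P\{\text{layer }k\text{ is not jammed at }t\}\le(1-\zeta)^{\lfloor B_{k-1}/w\rfloor}+\frac{kB_{k-1}L^2}{N}.$$

Choose $K_0>M$ so that the first term is at most $\alpha/8$ for all $k\ge K_0$. Given $K$, take $N$ so large that the second term is at most $\alpha/8$ for all $k\le K$.

A device in layers $K_0,\dots,K$ then delivers in any sufficiently late slot with probability at most $\alpha/4+\alpha/4$. Thus $\mathbb EQ_i(t)\ge\alpha t/2-O(1)$, and $\Delta_i=\infty$. ∎

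## Appendix C: Proof of Lemma 4

Fix offsets as in the lemma. All estimates below are uniform in these offsets and in the leakage.

Put $V_0=H_m$, and rename layers $\max(m,1),\dots,K$ as $V_1,V_2,\dots$. A set is *quiet* in a slot if at most a fraction $1/L$ of it is active. A slot is *lucky* for $i$ if $U_i(t)\le p$. If $V_{k-1}$ is quiet, each device of $V_k$ has load at most $\ln(1/p)$. It then delivers if it is active and the slot is lucky for it.

Devices of $V_0$ always have load at most $1/(100n)+1/N\le1/(50n)$. A slot is *perfect* if all their coins are at most $e^{-1/(50n)}$. In a perfect slot, all active devices of $V_0$ deliver. A slot is imperfect with probability at most $1/50$.

*Step 1: Bad frames are rare.* Put $a=\lceil\ln^2N\rceil$. Divide time into frames of $aT$ slots, numbered from $0$. Frames with negative numbers have no arrivals.

For $i\in V_k$ with $k\ge1$, define an auxiliary queue $Q_i^f$. It is empty just before frame $f-1$, has the arrivals of $i$, and is served in every slot that is lucky for $i$. A frame $f\ge0$ is *good* if the following hold in it.

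- (G1) At most $aT/20$ slots are imperfect, and no coin of $V_0$ exceeds $e^{-1/N}$.
- (G2) Every device of $V_1,V_2,\dots$ has at least $3a$ lucky slots.
- (G3) In every slot and for every $k\ge1$, at most a fraction $1/L$ of the queues $Q_i^f$, $i\in V_k$, are nonempty.

Let $F$ be the set of nonnegative frames that are not good.

Since $pT>1$, each auxiliary queue is dominated by its periodic stationary version. That version has on average one departure per cycle, so it is nonempty in $1/p$ slots per cycle on average. For a fixed slot, its probabilities of being nonempty therefore sum to $1/p$ over the $T$ offsets. By balance, the fraction in (G3) has mean at most $2/(pT)\le1/(2L)$.

The auxiliary queues of different devices are independent, so Chebyshev's inequality applies to (G3). The counts in (G1) and (G2) are binomial, with means at most $aT/50$ and at least $8a$, respectively. For an absolute $c>0$ and large $N$,

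$$\mathbb P\{f\in F\}\le e^{-caT}+\frac{naT}{N}+KNe^{-ca}+\frac{KaTL^2}{N}\le N^{-1/2}.\tag{7}$$

The event $f\in F$ depends only on the coins in frames $f-1$ and $f$.

*Step 2: A covering property.* For a set $Z$ of nonnegative frames and an integer $r\ge1$, put

$$Z^{[r]}=\{f:\ r\,|Z\cap(f-u,f]|\ge u\text{ for some }u\ge1\}.$$

Consider a server that completes one unit of work per frame and receives $r$ units at each point of $Z$. By Lindley's recursion, $Z^{[r]}$ is the set of frames in which it works. For integers $r',u\ge1$, the usual busy-period argument gives

$$r'\,|Z^{[r]}\cap(f-u,f]|\ge u\quad\Longrightarrow\quad rr'\,|Z\cap(f-u',f]|\ge u'\ \text{ for some }u'\ge u.\tag{8}$$

Indeed, extend the interval to the left while the preceding frame belongs to $Z^{[r]}$. This preserves the inequality on the left of (8). The server is empty just before the resulting interval $I$, so $|Z^{[r]}\cap I|\le r|Z\cap I|$.

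In particular, $(Z^{[r]})^{[r']}\subseteq Z^{[rr']}$.

*Step 3: Backlogs clear.* Put $Z_{-1}=F$. For $k\ge0$, let $Z_k$ consist of $F$ and all frames containing a slot in which $V_k$ is not quiet.

The *backlog* of a device is its number of packets at the end of a slot. For $k\ge1$, let $R$ be the backlog of one device of $V_k$. For $k=0$, let $R$ be the largest backlog in $V_0$. We say that $R$ *vanishes* in a frame if it is zero at the end of some slot of that frame.

Within any frame, $R$ rises by at most $a$. In a frame outside $Z_{k-1}$, it either vanishes or falls by at least $2a$, for the following reasons.

- Let $k\ge1$. If $R$ does not vanish, the device is active throughout the frame. It delivers in at least $3a$ lucky slots and receives $a$ packets.
- Let $k=0$. An imperfect slot raises $R$ by at most one, and a perfect slot does not raise it. Two consecutive perfect slots lower a positive $R$ by at least one, since each device has at most one arrival in them. Split the frame into pairs of slots. If $R$ does not vanish, it falls by at least $aT/2-1-aT/10\ge2a$. Here we used $T\ge4L/p\ge8e^2$.

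Suppose $R$ does not vanish in frame $f$. Let $f-u$ be the last earlier frame in which it does, and put $z=|Z_{k-1}\cap(f-u,f]|$. At the end of frame $f$,

$$0<R\le a+az-2a(u-z).$$

Since $z$ and $u$ are integers, $3z\ge2u$. We conclude that

$$R\text{ vanishes in every frame outside }Z_{k-1}^{[2]}.\tag{9}$$

*Step 4: Quietness propagates.* Let $f\ge0$ lie outside $Z_{k-1}^{[4]}$. By the definition of this set, $f-1,f\notin Z_{k-1}$ and $f-1\notin Z_{k-1}^{[2]}$. By (9), $R$ vanishes in frame $f-1$.

Let $k=0$. In the slot after $R$ vanishes, the active devices of $V_0$ share one offset. They are pairwise nonadjacent, so their load is at most $1/N$, and they all deliver by (G1). This repeats in every slot until the end of frame $f$. The active fraction is at most $2/T\le1/L$, so $V_0$ is quiet in frame $f$.

Let $k\ge1$. Every queue of $V_k$ empties in frame $f-1$, and $V_{k-1}$ is quiet in both frames. Therefore

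$$Q_i(t)\le Q_i^f(t)\qquad\text{for all }i\in V_k\text{ and all }t\text{ in frame }f.\tag{10}$$

By (G3), $V_k$ is quiet in frame $f$.

Thus $Z_k\subseteq Z_{k-1}^{[4]}$ in both cases. Step 2 gives $Z_k\subseteq F^{[4^{k+1}]}$.

*Step 5: The mean queue length.* Put $\mu=4^{K+1}$. Fix $k\ge1$, a device $i\in V_k$, and a slot $t$ in frame $f$. Let $J$ be the largest $u\ge1$ with $\mu|F\cap(f-u,f]|\ge u$, or $0$ if there is none. We claim that

$$Q_i(t)\le Q_i^f(t)+2aJ.\tag{11}$$

If $J=0$, then $f\notin Z_{k-1}^{[4]}$, and (10) applies.

If $J\ge1$, let $f-u-1$ be the last frame before $f$ in which the backlog of $i$ vanishes. Then $Q_i(t)\le a(u+2)$. If $u\ge1$, the frames $f-u,\dots,f-1$ lie in $F^{[\mu/2]}$, by (9) and Step 4. They make up at least half of $(f-u-1,f]$, so (8) gives $J\ge u+1$. This inequality also holds when $u=0$. Hence $Q_i(t)\le a(J+1)\le2aJ$, which proves (11).

Frames of the same parity belong to $F$ independently, and at least half of any set of frames share a parity. By (7) and a union bound over subsets,

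$$\mathbb P\{\mu|F\cap(f-u,f]|\ge u\}\le\nu^u,\qquad\nu=2N^{-1/(4\mu)}.$$

Therefore $\mathbb EJ\le\sum_{u\ge1}u\nu^u$. Since $a=\lceil\ln^2N\rceil$, we have $2aT\,\mathbb EJ\le1/2$ for large $N$, uniformly in $f$.

Finally, $Q_i^f$ is dominated by the auxiliary queue started at slot $0$. By Lemma 3 with $d=1$, that queue has long-run mean length at most $3/(pT)$. Substituting (11) into (3) gives $\Delta_i\le T+3/p+1/2$. ∎
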